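\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,top=1.2in,bottom=1.2in,left=1in,right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\centerline{\textbf{\Large A Short Proof of the Uniformed Patroller Theorem}}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{abstract}
\noindent
In the Uniformed Patroller game, a Patroller following a symmetric Markov chain defends the $n\geq 2$ ends of a star. An Attacker, who sees her only at his own location, starts an attack of $m\geq 2$ periods once she has been away for $d$ periods. The main theorem of \cite{ACK} says that the delay $d=2$ is optimal, uniquely so exactly when $m$ is even, and that leaving every end immediately is optimal, uniquely so exactly when $m\geq 3$. We give a short proof of the whole theorem from one recursion. Against a Patroller who leaves the ends immediately, the success probability of each delay is a weighted average of those of the two preceding delays. The sequence starts with a fictitious delay $0$ that is at least as good as delay $1$, so its largest remaining term is at $d=2$.
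\end{abstract}

\section{Introduction}\label{sec:intro}

In the patrolling games of \cite{AMP}, an Attacker needs $m$ uninterrupted periods at a location, and a Patroller wins by arriving during one of them. \cite{AK} and \cite{ACK} put the Patroller in uniform, so that the Attacker can tell whether or not she is at his location. He picks a delay $d$ and strikes in the $d^{th}$ consecutive period of her absence. On a star network she picks the probability $p$ of going from the center to each end, and the probability $s$ of reflecting from an end to the center. Theorem 1 of \cite{ACK} states that $d=2$ and $s=1$ are optimal, and determines when these choices are unique. This note gives a simpler proof of that theorem.

To see the idea, take two ends, $m=2$, $p=1/4$ and $s=1$. Table \ref{tab} shows the probability $u_d$ that an absence lasts at least $d$ periods, and the probability $w_d=u_{d+1}/u_d$ that an attack with delay $d$ succeeds. The column $d=0$ is not a legal strategy, but the formula makes sense there.

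\begin{table}[ht]
\centering
\setlength{\tabcolsep}{11pt}
\begin{tabular}{cccccccc}
\hline\hline
$d$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$\\ \hline
$u_d$ & $1$ & $1$ & $3/4$ & $5/8$ & $8/16$ & $13/32$ & $21/64$\\
$w_d$ & $1$ & $0.750$ & $0.833$ & $0.800$ & $0.813$ & $0.808$ & $0.810$\\
\hline\hline
\end{tabular}
\caption{From $d=2$ on, each $w_d$ lies between the two entries before it}
\label{tab}
\end{table}

The numerator and denominator of $w_d$ obey the same two-term recursion with nonnegative coefficients, so $w_d$ lies between $w_{d-1}$ and $w_{d-2}$. Since $w_0\geq w_1$, no legal delay beats $d=2$. This argument works unchanged for all $n,m\geq 2$ and all $p$. For $s<1$ the recursion becomes an inequality, which gives the optimality of $s=1$.

The proof of \cite{ACK} couples two patrol paths, compares attacks begun with the Patroller at the center and at an end, and iterates a fractional linear map that updates the Attacker's belief about her position. For uniqueness it also uses a counting argument for odd $m$, and an explicit solution for $m=2$ followed by a limit and continuity argument. Here the recursion replaces the first four of these steps, and one explicit value of $s$ replaces the last. We also prove a fact on which uniqueness depends: when $m$ is even, the Patroller should sometimes wait at the center. If she never waits anywhere, all even delays tie. In \cite{ACK} this fact is supported by the solutions for $m=2,4$ and by numerical plots. Our comparisons and numbering refer to the arXiv version of December 2020. The journal version is \cite{ACKL}, whose full text we have not seen.

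The two formulas we start from, \eqref{eq:ratio} and \eqref{eq:rec} below, are not new. Both appear in Section 2.6 of \cite{ACK}, where they serve to compute the payoff after the theorem has been proved. Our contribution is to derive the theorem from them. Lemma \ref{lem:s} is a recursive form of the coupling in that paper. Proposition \ref{prop:odd} is also known from there and from \cite{AK}, who credit it to an associate editor. The averaging in Lemma \ref{lem:d} is the classical property of mediants that makes the convergents of a continued fraction alternate. In related models, \cite{DPB} show that waiting at the ends of a star does not help against an Attacker who always sees the Patroller, and \cite{Lin} studies visible patrollers on a perimeter. The proof below assumes no result from any of these papers.

Section \ref{sec:analysis} sets up the game and the recursion. Sections \ref{sec:two}, \ref{sec:odd} and \ref{sec:even} each record one fact, for $m=2$, odd $m$ and even $m$ respectively. These are needed only for the uniqueness statements. The theorem is proved in Section \ref{sec:main}, and Section \ref{sec:conclusion} concludes.

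\section{Analysis}\label{sec:analysis}

Fix integers $n\geq 2$ and $m\geq 2$. The star has a center $C$ and $n$ ends. A \emph{patrol} is a pair $(p,s)$ with $0<p\leq 1/n$ and $0<s\leq 1$. From $C$ the Patroller moves to each end with probability $p$, and otherwise stays. From an end she moves to $C$ with probability $s$, and otherwise stays. The Attacker chooses an end $A$ (by symmetry it does not matter which) and a delay $d\geq 1$. We write
\[
\theta=\frac{n-1}{n},\qquad r=1-np,\qquad q=(n-1)p=\theta(1-r)>0 .
\]
Thus from $C$ she goes to $A$, to $C$, or to another end with probabilities $p$, $r$ and $q$.

An \emph{absence} is a maximal run of periods away from $A$ following a visit to $A$. Every absence begins at $C$, so their lengths are independent copies of one random variable $L\geq 1$. For every integer $t$ let
\[
u_t=\Pr(L\geq t).
\]
This sequence is nonincreasing, with $u_t=1$ for $t\leq 1$ and $u_2=1-p$. The chance of entering $A$ in any one step is at most $p\leq 1/n$, so
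\begin{equation}\label{eq:step}
u_{t+1}\geq\theta u_t>0 .
\end{equation}
The attack starts in period $d$ of the first absence that lasts that long. It succeeds if this absence also covers periods $d+1,\dots,d+m-1$. Its success probability is therefore
\begin{equation}\label{eq:ratio}
W(p,s,d)=\frac{u_{d+m-1}}{u_d}\,.
\end{equation}
The Attacker maximizes $W$ and the Patroller minimizes it; the interception probability is $1-W$. A strategy is \emph{optimal} if it guarantees the value of the game against every strategy of the opponent.

Now condition on the first move of an absence. With probability $p$ the absence ends. With probability $r$ the Patroller starts afresh from $C$ one period later. With probability $q$ she starts afresh $1+G$ periods later, where $G\geq 1$ is the length of her stay at an end, geometric with parameter $s$. Since $u_{t-1-G}\geq u_{t-2}$, for $t\geq 2$ we get
\begin{equation}\label{eq:ineq}
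u_t=r\,u_{t-1}+q\,\mathbb{E}[u_{t-1-G}]\;\geq\; r\,u_{t-1}+q\,u_{t-2}\,.
\end{equation}
If $s=1$ then $G=1$, and so
\begin{equation}\label{eq:rec}
u_t=r\,u_{t-1}+q\,u_{t-2}\qquad(t\geq 2).
\end{equation}

\subsection{Short attack duration ($m=2$)}\label{sec:two}

For the shortest attacks, one particular $s<1$ does as well as reflection.

\begin{proposition}\label{prop:two}
Let $m=2$ and $p<1/n$, and put $s^*=r/(r+q)\in(0,1)$. Then $W(p,s^*,d)\leq W(p,1,2)$ for every $d\geq 1$.
\end{proposition}

\begin{proof}
The interception probability is $p$ times the probability that the Patroller is at $C$ when the attack starts. For $W(p,1,2)$ the latter probability is $r/(r+q)=s^*$. Under $(p,s^*)$, a step conditioned to avoid $A$ leads to $C$ with probability $s^*$, whether it starts at $C$ or at an end other than $A$. So the probability in question is again $s^*$ for every $d\geq 2$, and it is $1$ for $d=1$.
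\end{proof}

\subsection{Odd attack duration ($m$ odd)}\label{sec:odd}

\begin{proposition}\label{prop:odd}
If $m=2j+1$, then $W(p,s,d)\geq\theta^j=W(1/n,1,d)$ for all $p,s,d$. Hence every delay is optimal.
\end{proposition}

\begin{proof}
By \eqref{eq:ineq} and \eqref{eq:step}, $u_{t+2}\geq r\,u_{t+1}+\theta(1-r)u_t\geq\theta u_t$ for $t\geq 0$. Equality holds throughout when $r=0$ and $s=1$. Apply this $j$ times in \eqref{eq:ratio}.
\end{proof}

\subsection{Even attack duration ($m$ even)}\label{sec:even}

For even $m$, a little waiting at the center helps the Patroller.

\begin{proposition}\label{prop:even}
If $m$ is even, then $p=1/n$ does not minimize $W(p,1,2)$.
\end{proposition}

\begin{proof}
Take $s=1$ and regard each $u_t$ as a polynomial in $r$, writing \eqref{eq:rec} as
\[
u_{t+2}=\theta u_t+r\,(u_{t+1}-\theta u_t)\qquad(t\geq 0).
\]
At $r=0$ we have $u_t=\theta^{\lfloor t/2\rfloor}$, so the bracket vanishes there for odd $t$. The derivatives at $r=0$ thus satisfy $u_{t+2}'=\theta u_t'$ for odd $t$. As $u_1'=0$, it follows that $u_{m+1}'=0$. But $u_2=\theta+r/n$ has positive derivative, so $W(p,1,2)=u_{m+1}/u_2$ has negative derivative at $r=0$.
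\end{proof}

\subsection{Optimality of $s=1$ and $d=2$ for all $m,n\geq 2$}\label{sec:main}

We need one lemma for each player.

\begin{lemma}\label{lem:s}
For every patrol, $W(p,s,2)\geq W(p,1,2)$. The inequality is strict if $s<1$ and $m\geq 3$.
\end{lemma}

\begin{proof}
Let $u_t$ belong to $(p,s)$ and $\bar u_t$ to $(p,1)$. Comparing \eqref{eq:ineq} with \eqref{eq:rec} gives $u_t\geq\bar u_t$ by induction. If $s<1$ and $t\geq 4$, then \eqref{eq:ineq} is strict, because with positive probability $u_{t-1-G}=1>u_2\geq u_{t-2}$. In that case $u_t>\bar u_t$. Now take $t=m+1$ and divide by $u_2=\bar u_2=1-p$.
\end{proof}

\begin{lemma}\label{lem:d}
For all $p$ and $d\geq 1$, $W(p,1,d)\leq W(p,1,2)$. The inequality is strict if $p<1/n$ and $d\neq 2$.
\end{lemma}

\begin{proof}
Take $s=1$ and put $w_d=u_{d+m-1}/u_d$ for all $d\geq 0$. Applying \eqref{eq:rec} to the numerator and the denominator gives
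\[
w_d=\frac{r\,u_{d-1}\,w_{d-1}+q\,u_{d-2}\,w_{d-2}}{r\,u_{d-1}+q\,u_{d-2}}\qquad(d\geq 2),
\]
so each term is a weighted average of the two before it. Since $w_0=u_{m-1}\geq u_m=w_1$, we get $w_2\geq w_1$, and all later terms lie in $[w_1,w_2]$.

If $p<1/n$ then $r>0$, so both weights are positive, and $w_0-w_1=\Pr(L=m-1)\geq r^{m-2}p>0$. Each term then lies strictly between the two before it, whence $w_1<w_d<w_2$ for all $d\geq 3$.
\end{proof}

\begin{theorem}[\citealp{ACK}]\label{thm}
Let $n\geq 2$ and $m\geq 2$. There is a $\hat p\in(0,1/n]$ such that the patrol $(\hat p,1)$ and the delay $d=2$ are optimal. Moreover, $d=2$ is the only optimal delay if and only if $m$ is even, and every optimal patrol has $s=1$ if and only if $m\geq 3$.
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, $W(p,1,2)=u_{m+1}/(1-p)$ extends continuously to $0\leq p\leq 1/n$. It equals $1$ at $p=0$. It is less than $1$ for $0<p<1/n$, since $u_{m+1}\leq u_3=1-p-rp$. So it has a minimizer $\hat p>0$. By Lemmas \ref{lem:s} and \ref{lem:d}, for all $p,s,d$,
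\begin{equation}\label{eq:saddle}
W(p,s,2)\;\geq\; W(p,1,2)\;\geq\; W(\hat p,1,2)\;\geq\; W(\hat p,1,d).
\end{equation}
Hence $(\hat p,1)$ and $d=2$ are optimal, and the Attacker's value is $W(\hat p,1,2)$.

If $m$ is even, then $\hat p<1/n$ by Proposition \ref{prop:even}. The last inequality in \eqref{eq:saddle} is then strict for $d\neq 2$, so no other delay is optimal. If $m$ is odd, every delay is optimal by Proposition \ref{prop:odd}.

If $m\geq 3$, the first inequality in \eqref{eq:saddle} is strict for $s<1$, so no such patrol is optimal. If $m=2$, then $\hat p<1/n$ as above, and Proposition \ref{prop:two} gives an optimal patrol $(\hat p,s^*)$ with $s^*<1$.
\end{proof}

We end with three comments on the scope of the theorem. First, the inequalities above are preserved by averaging, so the conclusions also hold when the players may randomize over patrols and delays.

Second, nothing changes if the center may be attacked too, an attack that never starts being counted as a failure. Against $s=1$ an attack on $C$ always fails. Against $(\hat p,s^*)$ with $m=2$ it is intercepted with probability $s^*$, which exceeds the equilibrium interception probability $\hat p s^*$.

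Third, the condition $n\geq 2$, left implicit in \cite{ACK}, is needed for uniqueness. With a single end, the choice $p=1$ defeats every attack for every $s$. Then $d=2$ and $s=1$ are trivially optimal, but so is every other $d$ and $s$.

\section{Conclusion}\label{sec:conclusion}

For symmetric Markov patrols on a star with $n\geq 2$ ends and attack duration $m\geq 2$, the optimality of $d=2$ and $s=1$ follows from the first-step recursion for the length of an absence. The proof also explains the number $2$. Against a reflecting Patroller the best delay would be $0$, which is unavailable, and the success probabilities alternate from there. When $p<1/n$, the strict betweenness in the proof of Lemma \ref{lem:d} in fact ranks all the delays:
\[
w_2>w_4>w_6>\cdots>w_5>w_3>w_1 .
\]
The argument relies on the recursion having only two terms, which is a feature of the star. Other networks, where the best delay can be different, are treated in \cite{AK}.

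\end{document}
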